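# Multiplicity Automata with Three Tapes Cannot Be Learned from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the polynomial learnability of automata with multiplicities does not extend to three tapes. Every learner that uses membership and equivalence queries needs superpolynomially many queries or superpolynomially large hypothesis automata, whatever its running time. If pseudorandom functions exist in NC¹, no other efficiently evaluable representation of hypotheses helps. Both results hold over every field and for the numbers of runs of nondeterministic automata. As an application, ternary node selection queries that align table rows by such automata cannot be learned interactively, even from completely annotated examples.

## 1 Introduction

Lemay, Niehren and Gilleron [13] infer regular $n$-ary queries in trees from completely annotated examples. One of their experiments fails for lack of expressiveness. When tuples are stored in the columns of a table, their components lie at corresponding positions of different rows, and tree automata cannot compare these positions. We ask how far learnability extends to machines that can.

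The classical candidates are the multitape automata of Rabin and Scott [17], with one head per row. Counting runs, which is the basis of the consistency test in [13], leads to multitape automata *with multiplicities*, or more generally with weights in a field. Three properties matter for a fixed number $n$ of tapes.

**Expressiveness** The heads move independently. They can align rows while skipping separators, and the alignment may be guessed.

**Efficiency** Values can be computed in polynomial time by dynamic programming. Equivalence is decidable [11], even in polynomial time [19,5].

**Learnability** A learner should find the target in polynomial time, by asking for its values and for counterexamples to its hypotheses.

For $n=1$, learnability was proved by Bergadano and Varricchio [9] and Beimel et al. [8], who extended Angluin's algorithm [2] by linear algebra. For $n=2$, Yokomori [20] learns a subclass of deterministic automata, and Melideo and Varricchio [14] learn automata with multiplicities whose second tape is unary. Bailly, Carreras and Quattoni [6] approach unaligned pairs of words by a convex relaxation of rank minimization. To our knowledge, the general question was open for every fixed $n\geq 2$.

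In this article, we answer it negatively for every $n\geq 3$. If hypotheses are automata, then targets of size $s$ require $s^{\Omega((\log s)^{1/7})}$ queries or hypotheses of that size (Theorem 2). This bound is unconditional. For arbitrary hypotheses, we exclude polynomial time under a standard cryptographic assumption (Theorem 3). The hard targets are disjoint unions of acyclic deterministic automata.

The usual route to such results is closed. Following Pitt and Warmuth [16], one gives an automaton many copies of an argument, so that it can evaluate a hard function. A learner with membership queries can tamper with the copies. The automata of Angluin and Kharitonov [4] therefore check their inputs for consistency, by nondeterminism, intersection, or two-way motion. Small multitape automata with multiplicities cannot perform this check (Proposition 1).

We show that they can perform it *except on inputs that no learner finds*. Secret fingerprints, in the style of Freivalds [10], reject inputs that were tampered with at many places. Inputs that were tampered with at few places are cancelled exactly, by a signed sum over different interleavings of the tapes. Exactness is essential, since a learner could otherwise discover the fingerprints one at a time. This signed sum is the main new ingredient (Proposition 2).

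The outcome is a probabilistic representation, analogous to probabilistic rank [1], whose error is below any prescribed inverse polynomial in its size. The lower bounds then follow by the certificate argument of Hellerstein et al. [12] and by the conflict between learning and pseudorandomness noted by Valiant [18].

## 2 Multitape Automata with Multiplicities

We write $[\varphi]$ for the truth value, 0 or 1, of a statement $\varphi$. An *input* is a triple of words over $\{0,1\}$, and its length is the sum of their lengths. We only consider three tapes, since further tapes can be left empty.

**Definition 1.** An *automaton* $A$ over a field $K$ has finitely many states, each with an initial and a final weight in $K$, and finitely many rules, each with a weight in $K$. A rule leads from a state to a state while reading one given letter on one given tape. The weight of a path is the product of its initial weight, its rule weights, and its final weight. The *value* $A(x)$ is the sum of the weights of the paths that read exactly the input $x$. The *size* of $A$ is the number of its states and rules.

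A *counting automaton* is an automaton over $\mathbb Q$ with all weights in $\{0,1\}$. It is a nondeterministic automaton, and $A(x)$ is its number of accepting runs. Throughout, $\mathcal C$ is either the class of automata over some fixed field or the class of counting automata.

We next define the inputs on which our targets operate. Fix positive integers $k,j,b$ and set

$$m=2^b,\quad \Lambda=2^j,\quad D=k^2\Lambda,\quad P=2(j+1)D,\quad \Delta=4k^2P,\quad W=\Delta+P,\quad N=2jW+m.$$

There are $j$ *tracks* $h=0,\dots,j-1$. The range of track $h$ is the integer interval

$$R_h=[l_h,r_h]=[hW+1,\;N-hW].$$

Its first $W$ and its last $W$ elements form the two *margins* of the track. The $2j$ margins are pairwise disjoint.

A *cell* is a triple $(a,i,h)$ with a tape $a\in\{1,2,3\}$ and an index $i\in R_h$. It holds $b$ bits. The cells with given $a$ and $i$ form the *block* $(a,i)$. Tape $a$ lists its blocks by increasing $i$, and each block lists its cells by increasing $h$. The $m$ *middle blocks* of a tape, those with $jW<i\leq jW+m$, contain all tracks.

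Let $\ell$ be the resulting number of bits per tape. An input is *well-formed* if its three words have length $\ell$. We identify such an input $x$ with the contents $x_{a,i,h}$ of its cells.

For $\tau=\tau_0\cdots\tau_{j-1}\in\{0,1\}^{jb}$, the *code word* $\mathrm{code}(\tau)$ has $\tau_h$ in every cell of track $h$, on all three tapes. Let $\mathrm{cons}(x)=[x\text{ is a code word}]$.

**Proposition 1.** *Let $A$ be an automaton with $s$ states over any field, and let $c$ be a constant. If $A(x)=c+\mathrm{cons}(x)$ for all well-formed $x$, then $s(\ell+1)^2\geq m^j-1$.*

*Proof.* Split the first word of $\mathrm{code}(\tau)$ as $u_\tau u'_\tau$ between two middle blocks. Both parts determine $\tau$. Hence the matrix

$$H(\tau,\sigma)=\sum_{v,w\in\{0,1\}^\ell}A(u_\tau u'_\sigma,v,w)=c\,2^{2\ell}+[\tau=\sigma]$$

has rank at least $m^j-1$.

Split each path in this sum just after it reads the last letter of $u_\tau$. Record its state at that moment and the numbers of letters read on tapes 2 and 3. Since $v$ and $w$ range over all words of length $\ell$, the two parts of the path can be chosen independently once this record is fixed. So $H$ is a sum of $s(\ell+1)^2$ matrices of rank at most one. ∎

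This proof uses exponentially many values of $A$. For one tape, a nonsingular Hankel submatrix with $(s+1)^2$ entries would suffice to exclude $s$ states. We will see that such short certificates do not exist for three tapes.

## 3 Inputs with Few Cuts

In this section and the next, inputs are well-formed and functions take integer values.

A *gap* is a pair $(a,i)$ with $1\leq i<N$. It stands for the boundary between blocks $(a,i)$ and $(a,i+1)$. It is a *cut of track $h$* in $x$ if $i,i+1\in R_h$ and $x_{a,i,h}\neq x_{a,i+1,h}$. Let $\mathrm{cuts}_h(x)$ be the set of these gaps, and let $\mathrm{cuts}(x)=\bigcup_h\mathrm{cuts}_h(x)$. A gap counts as one cut of $x$, however many tracks change there.

Let $X$ be a set of gaps. A cell $(a,i,h)$ is an *$X$-leader* if $i=l_h$ or $(a,i-1)\in X$. Each track has at most $|X|+3$ such leaders. Obtain $x^X$ from $x$ by overwriting every cell with the content of the nearest $X$-leader at or before it on the same tape and track. Then $\mathrm{cuts}(x^X)\subseteq X$. If $\mathrm{cuts}_h(x)\subseteq X$, then $x^X$ and $x$ agree on track $h$.

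**Lemma 1.** *Let $g$ depend only on track $h$, take values in $\{-1,0,1\}$, and vanish whenever $\mathrm{cuts}_h(x)\subseteq X$. Then $g=\sum_S g_S$, where $S$ ranges over the nonempty sets of gaps disjoint from $X$, and:*

1. *$g_S(x)=0$ unless $S\subseteq\mathrm{cuts}(x)$;*
2. *$g_S$ depends on at most $2|X\cup S|+3$ cells, and $|g_S|\leq 2^{|S|}$.*

*Proof.* We use Möbius inversion. Define

$$g_S(x)=[S\subseteq\mathrm{cuts}_h(x)]\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,g(x^{X\cup U}).$$

Let $Z=\mathrm{cuts}_h(x)\setminus X$. In the sum over all $S\subseteq Z$, the coefficient of $g(x^{X\cup U})$ vanishes unless $U=Z$. This sum is therefore $g(x^{X\cup Z})=g(x)$. The summand for $S=\emptyset$ is $g(x^X)=0$.

The function $g_S$ only inspects the $(X\cup S)$-leaders of track $h$ and the cells of that track just before the gaps in $S$. The other claims follow from its definition. ∎

We now expand a product over all tracks, in the order $j-1,\dots,0$, while recording the cuts discovered so far. A *history* is a chain of sets of gaps

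$$\emptyset=X_j\subseteq X_{j-1}\subseteq\dots\subseteq X_0,\qquad |X_0|\leq k.$$

Let $g_h$ be a 0/1-valued function of track $h$. Given the part $X_j,\dots,X_{h+1}$ of a history, a *substitute* for $g_h$ is a 0/1-valued function of track $h$ that agrees with $g_h$ whenever $\mathrm{cuts}_h(x)\subseteq X_{h+1}$.

**Lemma 2.** *Choose a substitute for every $h$ and every such part of a history. On inputs with at most $k$ cuts,*

$$\prod_h g_h=\sum_{\text{histories}}\ \prod_h\phi_h .$$

*Here $\phi_h$ is the chosen substitute if $X_h=X_{h+1}$. Otherwise $\phi_h$ is a* correction*: a function of at most $2k+3$ cells with $|\phi_h|\leq 2^{|X_h\setminus X_{h+1}|}$. There are at most $(3Nj)^k$ histories, and each has at most $k$ corrections.*

*Proof.* Suppose the tracks above $h$ have been expanded, and consider the summand for $X_j,\dots,X_{h+1}$. By induction, it vanishes unless $X_{h+1}\subseteq\mathrm{cuts}(x)$.

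Write $g_h$ as its substitute plus a difference. The substitute gives the summand with $X_h=X_{h+1}$. Lemma 1, applied to the difference, gives summands with $X_h=X_{h+1}\cup S$. These vanish unless $X_h\subseteq\mathrm{cuts}(x)$, so those with $|X_h|>k$ can be discarded.

A history is determined by at most $k$ pairs, each consisting of a gap and the track at which it enters. There are fewer than $3Nj$ such pairs. ∎

Corrections are cheap, since together they involve $O(k^2)$ cells regardless of $j$. The problem is to evaluate up to $j$ substitutes in a single pass over the tapes.

## 4 Testing Consistency with Little Memory

A *term* is a product of *factors*, each of which is a function of a specified set of cells. A *schedule* assigns a time to every cell, nondecreasingly along each tape. A factor is *open* from the earliest to the latest time of its cells, both included. The *load* of a schedule is the largest number of cells that belong to open factors at any one time.

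**Proposition 2.** *There are at most $(3Nj)^{2k}$ terms whose sum equals $\mathrm{cons}$ on all inputs with at most $k$ cuts. Each term has a schedule of load at most $39k^3$. Every product of some of its factors has absolute value at most $4^k$.*

The load does not depend on the number of tracks. We achieve this in two stages, separated by a distinguished set of cells.

A *tick* of track $h$ is an integer congruent to $2^h$ modulo $2^{h+1}$. Different tracks have disjoint sets of ticks, like the marks of different lengths on a ruler. A cell $(a,i,h)$ is a *ruler cell* if $i$ is a tick of $h$. It is a *reference cell* if it is a ruler cell or if $i$ lies in a margin of $h$. Let

$$\mathrm{ref}_h=[\text{all reference cells of track }h\text{ are equal}],\qquad \mathrm{ref}=\prod_h\mathrm{ref}_h .$$

If $\mathrm{ref}$ holds, a suspicious block can be checked by reading it slowly, while another head passes reference cells of all its tracks. Meanwhile $\mathrm{ref}$ itself has to be checked. We do so by comparing the tapes in step, shifted so that no two heads cross known cuts together. At any moment, one head may be slow and one may be crossing a cut. The third head then links the past to the future.

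**Lemma 3.** *Let $Z_1,Z_2,Z_3$ be sets of integers of total cardinality at most $k$, and let $\lambda>0$. There are $t_1,t_2,t_3\in\{0,\dots,k^2\}$ such that, for $a\neq a'$, all points of $Z_a+t_a\lambda$ are at distance at least $\lambda$ from all points of $Z_{a'}+t_{a'}\lambda$.*

*Proof.* Choose the $t_a$ in turn. A point of $Z_a$ and a point already placed exclude at most two values of $t_a$. There are at most $k^2/4$ such pairs. ∎

Let $Y$ be a set of at most $k$ blocks, called *slow*. Given offsets $o_a$ and a *shift* $\delta\in\{0,\dots,D\}^3$, define for all integers $i$

$$T_a(i)=i+o_a+P\cdot|\{y<i\mid(a,y)\in Y\}|,\qquad T^\delta_a(i)=T_a(i)+\delta_a .$$

The *pause* of a slow block $(a,y)$ is the closed interval $[T^\delta_a(y),T^\delta_a(y+1)]$. It has length $P+1$.

**Lemma 4.** *The offsets can be chosen, depending only on $Y$, so that the following holds for all shifts $\delta$.*

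1. *$T_a(i)\equiv i\pmod\Lambda$ and $0\leq T_a^\delta(i)-i\leq\Delta$.*
2. *No interval of length at most $\Lambda$ meets pauses of two different tapes.*
3. *If an integer interval $[\theta,\theta+d]$ meets no pause of tape $a$, there is an $i$ with $T^\delta_a(i+t)=\theta+t$ for $0\leq t\leq d$.*

*Proof.* Apply Lemma 3, with $\lambda=2P$, to the starting times of the pauses at zero offsets and zero shift. Set $o_a=2Pt_a$.

The first claim holds because $\Lambda$ divides $P$ and $2k^2P+kP+D\leq\Delta$. Under any shift, pauses of different tapes start at least $2P-D$ apart. Their distance is thus at least $P-D-1>\Lambda$, which gives the second claim. The third holds because $T_a^\delta(i+1)-T_a^\delta(i)=1$ except at slow blocks. ∎

Fix a track $h$, and let all entries of $\delta$ be multiples of $2^{h+1}$. The *group* of a tick $\theta$ of $h$ consists of the cells $(a,i,h)$ with $T_a^\delta(i)=\theta$. It has at most three elements, all of which are ruler cells by Lemma 4(1). Let $\mathrm{test}^\delta_h$ be the product of the following equality tests:

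- a *group factor* for every nonempty group, testing that its cells are equal;
- a *margin factor* $[x_{a,i,h}=x_{a,i+1,h}]$ for every tape $a$ and all $i,i+1$ in the same margin of $h$.

**Lemma 5.** *Let $X$ be a set of gaps such that $|T^\delta_a(i)-T^\delta_{a'}(i')|\geq 2^{h+1}$ for all $(a,i),(a',i')\in X$ with $a\neq a'$. If $\mathrm{cuts}_h(x)\subseteq X$, then $\mathrm{test}^\delta_h(x)=\mathrm{ref}_h(x)$.*

*Proof.* The test compares reference cells only, so $\mathrm{ref}_h=1$ implies $\mathrm{test}_h^\delta=1$.

Conversely, assume that the test succeeds, and write $\lambda=2^{h+1}$. Call a tick of $h$ *central* if it lies in $[l_h+\Delta,r_h]$. Consider consecutive central ticks $\theta$ and $\theta+\lambda$.

By Lemma 4(2), two tapes have no pause meeting $[\theta,\theta+\lambda]$. On each of them, Lemma 4(3) gives indices $i,\dots,i+\lambda$ with times $\theta,\dots,\theta+\lambda$. These indices belong to $R_h$ by Lemma 4(1). The gaps between them have times in $[\theta,\theta+\lambda-1]$. By the hypothesis on $X$, at most one of the two tapes has such a gap in $X$. On the other tape, cells $i$ and $i+\lambda$ of track $h$ are equal. So the two groups have the same content. It follows that the groups of all central ticks have one common content.

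Every ruler cell of track $h$ with index in $[l_h+\Delta,r_h-\Delta]$ belongs to such a group. This covers all ruler cells outside the margins. Since $W\geq\Delta+\lambda$, it also covers a cell of each margin on each tape. The margin factors then cover the remaining reference cells. ∎

*Proof of Proposition 2.* We apply Lemma 2 twice and then schedule the resulting terms.

*First expansion.* We have $\mathrm{cons}=\prod_h g_h$, where $g_h$ tests that all cells of track $h$ are equal. As its substitute, take the test that all $X_{h+1}$-leaders of that track are equal. Expand by Lemma 2 and multiply every summand by $\mathrm{ref}$. On inputs with at most $k$ cuts, the sum is $\mathrm{cons}\cdot\mathrm{ref}=\mathrm{cons}$.

Fix one summand, with history $(X_h)$. Declare the blocks in $Y=\{(a,i+1)\mid(a,i)\in X_0\}$ slow, and choose offsets by Lemma 4. For a cell $(a,y,h)$ of a slow block, put

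$$\theta_{a,y,h}=T_a(y)+2(h+1)D .$$

If $y$ lies outside the margins of $h$, we give this cell a *partner* as follows. Choose a tick $\theta$ of $h$ with $\theta_{a,y,h}\leq\theta<\theta_{a,y,h}+\Lambda$, and a tape $a'\neq a$. Since $T_a(y)\leq\theta\leq T_a(y)+P$, this tick lies in the pause of $(a,y)$ for the zero shift. By Lemma 4, $\theta=T_{a'}(i')$ for an index $i'$ that is a tick of $h$ and is not slow on tape $a'$. Moreover $y-\Delta\leq i'\leq y+\Delta+P$, so $i'\in R_h$. The partner is the ruler cell $(a',i',h)$.

Replace each substitute of our summand by a product of *partner factors*. There is one for every $X_{h+1}$-leader of track $h$ outside the margins, and it tests that this leader equals its partner. If $\mathrm{ref}=1$, the replacement has the same value as the substitute. Indeed, all partners and all other leaders, including the cells $(a,l_h,h)$, are reference cells. Since the summand contains the factor $\mathrm{ref}$, its value is unchanged on every input.

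*Second expansion.* Within the same summand, expand $\mathrm{ref}=\prod_h\mathrm{ref}_h$ by Lemma 2, with a new history $(X'_h)$. The substitute for $\mathrm{ref}_h$ is $\mathrm{test}_h^{\delta(h)}$, where the shifts are defined as follows.

Set $\delta(j-1)=0$. For $h<j-1$, set $\delta(h)=\delta(h+1)$ if $X'_{h+1}=X'_{h+2}$. Otherwise apply Lemma 3, with $\lambda=2^{h+1}$, to the times $T_a^{\delta(h+1)}(i)$ of the gaps $(a,i)\in X'_{h+1}$, and set

$$\delta(h)_a=\delta(h+1)_a+t_a2^{h+1}.$$

Let $\delta=\delta(0)$. Summing the increments gives

$$0\leq\delta_a-\delta(h)_a<k^22^{h+1}.\tag{1}$$

In particular, all entries of all shifts lie in $\{0,\dots,D\}$. The entries of $\delta(h)$ are multiples of $2^{h+1}$. A separation obtained for one track is sufficient for all lower tracks, as long as no gap is added. So Lemma 5 shows that we have chosen valid substitutes.

The two expansions yield at most $(3Nj)^{2k}$ terms with the required sum. The corrections of each expansion contribute at most $2^k$ to the absolute value of any product of factors. All other factors take values in $\{0,1\}$.

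*Schedule.* Fix a term, with final shift $\delta$. A cell $(a,i,h)$ receives time $T^\delta_a(i)$ if its block is not slow, and time $\theta_{a,i,h}+\delta_a$ otherwise. These times are nondecreasing along each tape, and those of block $(a,i)$ lie in $[T_a^\delta(i),T_a^\delta(i+1))$. We bound the number of cells in open factors.

1. There are at most $2k$ corrections. They have at most $2k(2k+3)$ cells in total.

2. The margins are disjoint, so each gap $(a,i)$ carries at most one margin factor. It can only be open within $[T_a^\delta(i),T_a^\delta(i+2))$. At most two such factors per tape are open together, which gives 12 cells.

3. Both cells of the partner factor of $(a,y,h)$ have times in $[\theta_{a,y,h},\theta_{a,y,h}+2D)$. For a fixed slow block, these intervals are disjoint. This gives $2k$ cells.

4. Each block contains at most one ruler cell. So at most $k$ group factors involve a slow block, which gives $3k$ cells.

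5. For the other group factors, divide the tracks into *phases*: maximal sequences of consecutive tracks $h$ with the same set $X'_{h+1}$. There are at most $k+1$ phases, and $\delta(h)$ is constant in each.

   Let $h_0$ be the lowest track of a phase. By (1), the factor of a tick $\theta$ in this phase can only be open within $[\theta,\theta+k^22^{h_0+1})$. The ticks of all tracks of the phase are *distinct* multiples of $2^{h_0}$. So at most $2k^2$ of these factors are open together. Over all phases, this gives $6k^2(k+1)$ cells.

The total is at most $6k^3+10k^2+11k+12\leq 39k^3$. ∎

## 5 Learning Model and Lower Bounds

We first turn the terms into automata. From now on,

$$j=50k^4,\qquad b\geq 2j,\qquad z=m^{50k^3}.$$

There are then $m^j=z^k$ code words. Since $W\leq 10k^4(j+1)2^j$, we have $2jW\leq 2^{2j}\leq m$. Hence $N\leq 2m$, $3Nj+1\leq m^2$, and $3\ell<z$.

Let $c=4^km^{4k}$ if $\mathcal C$ is the class of counting automata, and $c=0$ otherwise. For $F:\{0,1\}^{jb}\to\{0,1\}$, define

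$$f_F(x)=\begin{cases}c+F(\tau)&\text{if }x=\mathrm{code}(\tau),\\ c&\text{if }x\text{ is any other well-formed input},\\ 0&\text{otherwise.}\end{cases}$$

Recall that a branching program is a directed acyclic graph with a start node, in which each inner node tests one variable and each sink carries an output bit. Variables may be tested repeatedly and in any order.

**Theorem 1.** *Let $F$ be computed by a branching program with at most $m$ nodes. There is a probability distribution on automata $A\in\mathcal C$ of size at most $z^7$ such that, for every input $x$,*

$$\Pr[A(x)\neq f_F(x)]\leq z^{-k-1}.$$

*Each of these automata is a disjoint union of acyclic deterministic automata, and agrees with $f_F$ on all code words.*

*Proof.* Choose a prime $p$ with $z\leq p\leq 2z$, and read cell contents as integers below $m$. Draw coefficients $\rho_{a,i,h}$ modulo $p$ uniformly and independently. Let $\mathrm{pass}(x)$ be the truth value of the statement that, for every gap $(a,i)$,

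$$\sum_{h:\ i,i+1\in R_h}\rho_{a,i,h}\,(x_{a,i,h}-x_{a,i+1,h})\equiv 0\pmod p .$$

A well-formed input $x$ passes with probability $p^{-|\mathrm{cuts}(x)|}$.

Define a bit $\beta(x)$ by running the branching program along the middle blocks of tape 1. Whenever the position within the current block is that of the variable tested by the current node, follow the edge for the bit found there. Every block causes at least one move until a sink is reached. So a sink is always reached, and $\beta(\mathrm{code}(\tau))=F(\tau)$.

Add zero terms to those of Proposition 2 to obtain exactly $m^{4k}$ terms. On well-formed inputs, our automaton will compute

$$A(x)=c+\sum_{\text{terms }\Phi}\mathrm{pass}(x)\,\beta(x)\,\Phi(x).$$

On all other inputs it will have value 0. If $x$ has at most $k$ cuts, then $A(x)=c+\mathrm{pass}(x)\beta(x)\mathrm{cons}(x)=f_F(x)$ for every choice of coefficients. If $x$ has more cuts, then $A(x)=c=f_F(x)$ unless $x$ passes. This gives the error bound.

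For each term, build a deterministic automaton that reads all cells in the order of its schedule. Ties are broken in any way that respects the order of each tape. A factor is evaluated when its last cell has been read. The state records:

- the number of cells read and the bits read from the current cell, with at most $m^3$ possibilities;
- the contents of the cells read that occur in unevaluated factors, with at most $m^{39k^3}$ possibilities;
- on each tape, the partial sums modulo $p$ for the two gaps around the current block, with at most $p^6\leq 64z^6$ possibilities;
- the current node of the branching program, with at most $m$ possibilities;
- the product of the evaluated factors, set to 0 when a congruence fails, with at most $2\cdot4^k+1$ possibilities.

After the last cell, the state determines the integer $v=\mathrm{pass}(x)\beta(x)\Phi(x)$, and $|v|\leq4^k$. Over a field, give this state final weight $v$. For counting automata, make one copy for each integer $t$ with $-4^k<t\leq4^k$, and let it accept if $v\geq t$. Exactly $4^k+v$ copies accept. In both cases, all earlier states have final weight 0.

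The disjoint union over all terms is $A$. Each state has at most two outgoing rules. Since $384\cdot4^k(2\cdot4^k+1)\leq m$, the size of $A$ is at most $m^{39k^3+4k+5}z^6\leq z^7$. ∎

We use the learning model of [2,8].

**Definition 2.** A *membership query* asks for the value of the target on an input. An *equivalence query* submits a hypothesis. The teacher either confirms that it computes the same function as the target, or returns an input on which they differ, with its correct value. A learner *succeeds* when a hypothesis is confirmed.

**Theorem 2.** *Let $k\geq4$, $s=2^{35000k^7}$, and $q=s^{(k-3)/7}$. Consider any learner whose hypotheses are automata with three tapes, over the field of the target or an extension of it. The learner may be randomized and has unlimited running time.*

*There are a target in $\mathcal C$ of size at most $s$ and a teacher such that, with probability at least $1/2$, the learner does not succeed before asking more than $q$ queries or submitting a hypothesis with more than $q$ states. Until then, it only receives counterexamples of length at most $s$.*

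As $q=s^{\Omega((\log s)^{1/7})}$, no polynomial in the size of the target and the length of the counterexamples bounds both resources.

*Proof.* Take $b=2j$, so that $s=z^7$ and $q=z^{k-3}$. Let $F$ be constantly 1.

Define an *ideal run* of the learner, in which membership queries are answered according to $f_F$. A hypothesis with at most $q$ states differs from $f_F$ on a well-formed input, by Proposition 1 and the inequality $q(\ell+1)^2<z^k-1$. Answer it with the lexicographically first such input. Stop the run when either bound is exceeded. No hypothesis is confirmed, and at most $q$ values of $f_F$ are revealed.

Draw $A$ from Theorem 1, independently of the learner's coins. The ideal run does not depend on $A$. So $A$ agrees with all revealed values with probability at least $1-qz^{-k-1}>1/2$. By averaging, some fixed $A$ has this property with probability at least $1/2$ over the coins.

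The teacher for this target returns the counterexample prescribed above whenever it is one, and otherwise gives any correct answer. If $A$ agrees with all revealed values, the actual run coincides with the ideal run until the latter stops. ∎

We now allow arbitrary hypotheses and weaken the goal.

**Definition 3.** The class $\mathcal C$ is *predictable* if there is a randomized algorithm with the following property. It receives bounds $s$ and $L$. It may ask membership queries to a target in $\mathcal C$ of size at most $s$, and draw labeled examples from an arbitrary distribution on inputs of length at most $L$. In time polynomial in $s+L$, it outputs a hypothesis that can be evaluated in polynomial time. With probability at least $9/10$, this hypothesis has error at most $1/10$ under the distribution.

A polynomial-time learner in the sense of Definition 2, with any representation of hypotheses that can be evaluated in polynomial time, yields such an algorithm. Its equivalence queries are replaced by tests on random examples [3].

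Our assumption is that there are keyed functions $G_\kappa:\{0,1\}^\nu\to\{0,1\}$, computed by branching programs of size polynomial in $\nu$, that are *pseudorandom*. This means that every probabilistic polynomial-time oracle algorithm has negligible advantage in distinguishing $G_\kappa$, for a random key, from a uniformly random function. Pseudorandom functions in NC¹ suffice, since NC¹ has branching programs of polynomial size [7]. They exist, for instance, under the decisional Diffie–Hellman assumption [15].

**Theorem 3.** *If pseudorandom functions with branching programs of polynomial size exist, then $\mathcal C$ is not predictable. In particular, it is not learnable in polynomial time from membership and equivalence queries with any hypotheses that can be evaluated in polynomial time.*

*Proof.* Suppose a predictor runs in time $(s+L)^\gamma$ for an integer $\gamma\geq1$. Fix $k=8\gamma+1$. Let the branching programs have at most $\nu^\alpha$ nodes, with $\alpha\geq1$, and take $b=\lceil\alpha\log_2\nu\rceil$. For large $\nu$, we have $b\geq2j$ and $jb\leq\nu$. The number $z$ is polynomial in $\nu$.

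Given an oracle $G$, let $F(\tau)=G(\tau0^{\nu-jb})$. Our distinguisher runs the predictor with $s=z^7$ and $L=z$ for at most $q=z^{8\gamma}$ steps. It answers membership queries according to $f_F$, with at most one oracle call each. It supplies uniformly random code words as examples. Finally it draws a fresh $\tau$, and accepts if the predictor has returned a hypothesis with value $c+F(\tau)$ on $\mathrm{code}(\tau)$. All this takes time polynomial in $\nu$.

Suppose $G$ is uniformly random. The fresh argument has been queried before with probability at most $q/z^k=1/z$. Otherwise $F(\tau)$ is independent of the hypothesis. So the distinguisher accepts with probability at most $1/2+1/z$.

Suppose $G=G_\kappa$. Then $F$ has a branching program with at most $m$ nodes. For the analysis only, draw $A$ from Theorem 1. The simulated run does not depend on $A$. It therefore coincides with a run on target $A$, except with probability at most $qz^{-k-1}=1/z^2$. Since $A$ agrees with $f_F$ on all code words, the distinguisher accepts with probability at least $81/100-1/z^2$.

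The two probabilities differ by at least $1/4$ for large $\nu$. This contradicts pseudorandomness. ∎

## 6 Application to Node Selection in Tables

Consider unranked trees $\mathsf{table}(\mathsf{row}(u),\mathsf{row}(v),\mathsf{row}(w))$, where $u,v,w$ are nonempty sequences of leaves labeled by bits. An automaton $A$ assigns a multiplicity to every triple of leaves, one from each row: its value on the three prefixes that end at these leaves.

Over the field with two elements, this defines a ternary node selection query in the sense of [13], which selects the triples of value 1. For counting automata, it defines a query whose answers form a multiset. The query that selects the columns of a table needs three states, which read one letter from each tape in turn.

A *completely annotated example* is a table together with the multiplicities of all its triples. We allow the learner to request the complete annotation of any table. Random examples and counterexamples are completely annotated too.

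**Corollary 1.** *The queries defined by $\mathcal C$ cannot be learned with polynomially many requests and equivalence queries, if the requested tables and the hypothesis automata have polynomial size. Under the assumption of Theorem 3, their annotations are not predictable in polynomial time by any representation.*

*Proof.* Identify a table with the input $(u,v,w)$. If it has $d$ leaves, its annotation can be obtained by at most $d^3$ membership queries. Conversely, $A(u,v,w)$ is the multiplicity of the triple of last leaves.

A learner for tables can thus be simulated with polynomially many membership and equivalence queries. The ideal run of Theorem 2 refutes every small hypothesis on a well-formed input, hence on a table, so the same proof applies. Likewise, a predictor for annotations yields a predictor for values on random code words. This is what the proof of Theorem 3 excludes. ∎

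## Future Work

The case of two tapes remains open. Lemma 5 needs a third head because one head may be slow while another crosses a cut. Our targets also have many runs per input, and we prove nothing about unambiguous automata.

The lower bound of Theorem 2 is quasi-polynomial, and we do not know a matching algorithm. Finally, our results concern interactive learning. They do not exclude identification from characteristic samples as in [13], where a helpful teacher may supply the inputs that our construction hides.
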